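# Consistency beyond the first direction and exact rates for the Croux–Ruiz-Gazen algorithm under elliptical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Croux–Ruiz-Gazen algorithm approximates projection-pursuit principal directions by searching among the observations. For a uniformly consistent scale, we prove strong consistency of any fixed number of directions, with estimated location and vanishing penalties, under continuity and support conditions that elliptical laws satisfy. For elliptical laws with simple leading eigenvalues, under rate conditions on the scale, location and penalties, we also find the exact size of the total error. In infinite rank it is given by Fredholm determinants and decays more slowly than every power of $n$. For the raw estimator and a bounded density in dimension $p\ge4$, it has order $n^{-1/(p-1)}$ and an explicit limit law.

*MSC:* 62F35, 62H25

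*Keywords:* Convergence rates; Functional principal components; Projection-pursuit; Robust estimation; Small ball probabilities

## 1. Introduction

Principal directions are successive maximizers of the dispersion of the projected data. Measuring dispersion with a robust scale gives the projection-pursuit estimators of Li and Chen (1985). Their asymptotic distribution was obtained by Cui et al. (2003), and Bali et al. (2011) proved consistency of their functional versions. These results concern exact maximizers over the unit sphere, which are rarely computable. The algorithm of Croux and Ruiz-Gazen (1996, 2005), called the *CR algorithm* below, maximizes only over the centered and normalized observations. It then projects out the selected direction and repeats the search.

Bali and Boente (2014) extended the algorithm to Hilbert spaces, with roughness penalties. They proved consistency of the first direction for elliptical laws with known location. They left open the later directions, the effect of estimating the location, and the use of random candidates when the trajectories are rough. They expected the later directions to require a rate of convergence for the earlier ones. We know of no subsequent work settling these questions or giving the rate of the algorithm.

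We first answer the three questions with a single theorem, which requires neither rates nor ellipticity. We then determine the accuracy of the algorithm for elliptical laws with simple leading eigenvalues, when the scale and location estimators and the penalties converge fast enough. For Brownian motion, for instance, the raw estimator based on the MAD and the spatial median satisfies
$$(\log n)\,\|\widehat\phi_k-\phi_k\|\xrightarrow{a.s.}\frac{(2k-1)\pi}{4}\qquad\text{for every }k\ge1 .$$

Section 2 fixes the notation and describes the algorithm. Section 3 states the results. In Section 4 the rate is compared with published simulations, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. The computable projection-pursuit estimators

### 2.1. Preliminaries

Let $X,X_1,X_2,\dots$ be independent elements with law $P$ in a real separable Hilbert space $\mathcal H$. Let $P[\alpha]$ be the law of $\langle\alpha,X\rangle$ and $P_n[\alpha]$ its empirical version. Given a location invariant and scale equivariant functional $\sigma_{\rm R}$, put
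$$\sigma(\alpha)=\sigma_{\rm R}(P[\alpha]),\qquad s_n(\alpha)=\sigma_{\rm R}(P_n[\alpha]),\qquad \Delta_n=\sup_{\|\alpha\|=1}|s_n^2(\alpha)-\sigma^2(\alpha)| .$$
An orthonormal family $(\phi_1,\dots,\phi_k)$, possibly empty, is a *principal system* if each $\phi_j$ maximizes $\sigma$ among the unit vectors orthogonal to $\phi_1,\dots,\phi_{j-1}$. We write $\pi_j$ for the orthogonal projection onto the span of $\phi_1,\dots,\phi_j$.

Smoothness may be imposed by penalizing the scale (Rice and Silverman, 1991) or the norm (Silverman, 1996). Bali et al. (2011) combined both devices with robust scales, and we use their framework. Let $\mathcal H_S$ be a Borel linear subspace of $\mathcal H$ and $D:\mathcal H_S\to\mathcal H$ a measurable linear map. Define
$$\Psi(\alpha)=\|D\alpha\|^2,\qquad \langle\alpha,\beta\rangle_\nu=\langle\alpha,\beta\rangle+\nu\langle D\alpha,D\beta\rangle .$$
The criterion to be maximized over unit vectors is
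$$J_n(\alpha)=\frac{s_n^2(\alpha)-\rho\Psi(\alpha)}{1+\nu\Psi(\alpha)} .$$
The parameters $\nu=\nu_n\ge0$ and $\rho=\rho_n\ge0$ may depend on the data, and $\tau=\tau_n=\max(\nu_n,\rho_n)$. The *raw* estimator has $\tau=0$. For it we take $\mathcal H_S=\mathcal H$ and $D=0$, so that all smoothness conditions are void.

### 2.2. The estimators of the principal directions

The candidates are built from i.i.d. elements $W_1,W_2,\dots$ and a random shift $z_n$. Their dependence on the data is arbitrary. Two choices are of interest.

- In the CR algorithm, $W_i=X_i-\mu$ and $z_n=\widehat\mu-\mu$, where $\widehat\mu$ estimates a location parameter $\mu$. Thus $W_i-z_n=X_i-\widehat\mu$. A common choice of $\widehat\mu$ is the spatial median, which minimizes $y\mapsto\sum_i\|X_i-y\|$ (see Gervini, 2008).
- For random directions, the user simulates the $W_i$, and $z_n=0$.

For $k=1,\dots,q$, with $q$ fixed, proceed as follows.

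(i) From each $W_i-z_n$, $i\le n$, subtract its $\langle\cdot,\cdot\rangle_\nu$-orthogonal projection onto the span of $\widehat\phi_1,\dots,\widehat\phi_{k-1}$. Let $\mathcal A_{n,k}$ consist of the nonzero residuals, rescaled so that $\|\cdot\|=1$.

(ii) Let $\widehat\phi_k$ maximize $J_n$ over $\mathcal A_{n,k}$, and put $\widehat\lambda_k=s_n^2(\widehat\phi_k)$.

Up to normalization, this is the recursion in Section 5 of Bali and Boente (2014). Whenever $\widehat\phi_k$ is compared with a given direction $\phi_k$, its sign is chosen so that $\langle\widehat\phi_k,\phi_k\rangle\ge0$.

### 2.3. Elliptical families

Let $\Gamma$ be a compact positive semi-definite operator with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $\phi_j$. We write $X\sim\mathcal E(\mu,\Gamma)$ if $\mathbb E e^{i\langle\alpha,X-\mu\rangle}$ is a function of $\langle\alpha,\Gamma\alpha\rangle$. Throughout, this notation includes the requirement $\mathbb P(X=\mu)=0$.

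If $\Gamma$ has finite rank, then $X=\mu+V\Gamma^{1/2}S$, where $S$ is uniform on the unit sphere of the range of $\Gamma$ and independent of $V>0$. If the rank is infinite, then $\Gamma$ has finite trace and $X=\mu+VY$, where $Y\sim N(0,\Gamma)$ is independent of $V>0$ (Boente et al., 2014, Proposition 2.1). In both cases,
$$U_i=\frac{X_i-\mu}{\|X_i-\mu\|}\quad\text{has the law of}\quad\frac{Y}{\|Y\|},\qquad Y=\sum_j\lambda_j^{1/2}Z_j\phi_j, \tag{1}$$
where the $Z_j$ are independent $N(0,1)$ variables.

The law $F_0$ of $\langle\alpha,X-\mu\rangle/\langle\alpha,\Gamma\alpha\rangle^{1/2}$ does not depend on $\alpha$. We assume $0<\sigma_{\rm R}(F_0)<\infty$ and rescale $\Gamma$ so that $\sigma^2(\alpha)=\langle\alpha,\Gamma\alpha\rangle$.

## 3. Consistency and rates of the approximated estimators

### 3.1. Consistency

Consider the following assumptions.

**A1.** $\Delta_n\to0$ a.s., and $\sigma$ is weakly continuous on the unit ball.

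**A2.** Almost surely, $W_1\in\mathcal H_S$, $z_n\in\mathcal H_S$, $z_n\to0$, $\tau_n\to0$ and $\tau_n\Psi(z_n)\to0$.

**A3.** For every $k\le q$ and every principal system $(\phi_1,\dots,\phi_{k-1})$,
$$\sup_{\substack{w\in\operatorname{supp}W_1\\ w\ne\pi_{k-1}w}}\frac{\sigma^2(w-\pi_{k-1}w)}{\|w-\pi_{k-1}w\|^2}=\sup_{\substack{\|\alpha\|=1\\ \pi_{k-1}\alpha=0}}\sigma^2(\alpha)>0. \tag{2}$$

The equality in (2) holds whenever the scalar multiples of the points of $\operatorname{supp}W_1$ are dense in $\mathcal H$. For the CR algorithm, this covers every $P$ with full support, hence every contamination of such a law.

**Theorem 3.1.** *Under **A1**–**A3**, the following hold almost surely.*

*(a) The estimators are defined for all large $n$. Every subsequence of $(\widehat\phi_1,\dots,\widehat\phi_q)$ has a further subsequence converging in norm to a principal system.*

*(b) $\tau_n\Psi(\widehat\phi_k)\to0$ for $k\le q$.*

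*(c) If the principal system of length $q$ is unique up to signs, then $\widehat\phi_k\to\phi_k$ and $\widehat\lambda_k\to\sigma^2(\phi_k)$ for $k\le q$.*

*Conversely, under **A1** and **A2**, if $q=1$, $z_n=0$ and $\sigma\not\equiv0$, then **A3** is necessary for (a).*

**Corollary 3.1.** *Let $X\sim\mathcal E(\mu,\Gamma)$ with $\lambda_q>0$. Assume **A2** and $\Delta_n\to0$ a.s. Suppose that the CR algorithm is used, or that the multiples of the points of $\operatorname{supp}W_1$ are dense. Then, for $k\le q$, almost surely,*
$$\operatorname{dist}\big(\widehat\phi_k,\ker(\Gamma-\lambda_kI)\big)\to0,\qquad\widehat\lambda_k\to\lambda_k,\qquad\tau_n\Psi(\widehat\phi_k)\to0 .$$

Theorem 3.1 of Bali and Boente (2014) is the case of the CR algorithm with $q=1$, $\widehat\mu=\mu$, $\lambda_1>\lambda_2$ and deterministic penalties.

With random directions, only the $W_i$ have to be smooth. One may take any Gaussian element with injective covariance and values in $\mathcal H_S$. The stick-breaking directions suggested by Bali and Boente (2014) need more care, because their coordinates are nonnegative. If the basis is orthonormal and $\phi_1$ has coordinates of both signs, those directions stay away from $\pm\phi_1$.

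### 3.2. Exact rates

From now on we consider the CR algorithm. When $\Gamma$ has infinite rank and $n\ge2$, define $t_{n,k}>0$ by
$$\prod_{j>k}\Big(1+\frac{\lambda_j}{t_{n,k}}\Big)=n^2,\qquad\text{and put } t_n=t_{n,1}. \tag{3}$$
Then $t_n\ge t_{n,2}\ge\cdots$ and $t_n\to0$. Keeping $m$ factors in (3), with $m$ arbitrary, shows that $n^{\kappa}t_n\to\infty$ for every $\kappa>0$.

**A4.** For some $\kappa>0$, almost surely, $X_i-\widehat\mu\in\mathcal H_S$ for all $i\le n$ and
$$\Delta_n+\max_{i\le n}\frac{\|\widehat\mu-\mu\|^2+\tau_n\Psi(X_i-\widehat\mu)}{\|X_i-\mu\|^2}=O(n^{-\kappa}).$$

**Theorem 3.2.** *Let $X\sim\mathcal E(\mu,\Gamma)$, where $\Gamma$ has infinite rank and $\lambda_1>\dots>\lambda_{q+1}$. Assume **A4**.*

*(a) For $k\le q$,*
$$\lambda_k\|\widehat\phi_k-\phi_k\|^2=t_{n,k}+o_{\mathbb P}(t_n),\qquad\lambda_k-\widehat\lambda_k=t_{n,k}+o_{\mathbb P}(t_n). \tag{4}$$
*In particular, the ratio of $\sum_{k\le q}\|\widehat\phi_k-\phi_k\|^2$ to $\sum_{k\le q}t_{n,k}/\lambda_k$ tends to one in probability.*

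*(b) If $\log\log(1/\lambda_j)=o(j)$, the remainders in (4) are $o(t_n)$ almost surely.*

*(c) If $\lambda_j^{1/j}\to1$, then $t_{n,k}/t_n\to1$. Hence $\lambda_k\|\widehat\phi_k-\phi_k\|^2/t_n\to1$ and $(\lambda_k-\widehat\lambda_k)/t_n\to1$ a.s., for $k\le q$.*

The leading term of the error in the directions depends only on the ratios of the eigenvalues. It is the same for all scales, penalties and laws of $V$ that satisfy **A4**.

**Corollary 3.2.** *Under the assumptions of Theorem 3.2, if $\lambda_j\sim cj^{-a}$ with $c>0$ and $a>1$, then*
$$(\log n)^a\,\|\widehat\phi_k-\phi_k\|^2\xrightarrow{a.s.}\frac{c}{\lambda_k}\Big(\frac{\pi}{2\sin(\pi/a)}\Big)^a,\qquad k\le q .$$

The Brownian limit in the Introduction corresponds to $\lambda_j=\{(j-1/2)\pi\}^{-2}$.

In finite dimension, the error of the first direction determines the errors of all the others. Let $\mathcal H=\mathbb R^p$ and $r_n=n^{-1/(p-1)}$.

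**A5.** $\widehat\mu-\mu=o_{\mathbb P}(r_n)$, and
$$\xi_n=\sup_{\|\alpha\|=\|\beta\|=1}\frac{|(s_n^2-\sigma^2)(\alpha)-(s_n^2-\sigma^2)(\beta)|}{r_n^2+\|\alpha-\beta\|^2}=o_{\mathbb P}(1).$$

**Theorem 3.3.** *Let $X\sim\mathcal E(\mu,\Gamma)$ have a bounded density on $\mathbb R^p$, $p\ge4$, with $\lambda_1>\dots>\lambda_p>0$. Under **A5**, the raw estimators satisfy*
$$r_n^{-1}\big(\widehat\phi_1-\phi_1,\ \widehat\phi_2-\phi_2,\dots,\widehat\phi_p-\phi_p\big)\xrightarrow{d}\Big(\sum_{j=2}^p\zeta_j\phi_j,\ -\zeta_2\phi_1,\dots,-\zeta_p\phi_1\Big).$$
*Here $\zeta=(\zeta_2,\dots,\zeta_p)$ has density $z\mapsto f_0\exp\big(-f_0\operatorname{vol}\{s\in\mathbb R^{p-1}:A(s)\le A(z)\}\big)$, where*
$$A(s)=\sum_{j=2}^p(\lambda_1-\lambda_j)s_j^2,\qquad f_0=\frac{2}{\omega_p}\prod_{j=2}^p\Big(\frac{\lambda_1}{\lambda_j}\Big)^{1/2},$$
*and $\omega_p$ is the area of the unit sphere of $\mathbb R^p$.*

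### 3.3. Checking the assumptions

Call $\sigma_{\rm R}$ *regular* if there are $K,\epsilon_0>0$ such that, for distribution functions $F$,

- $|\sigma_{\rm R}(F)-\sigma_{\rm R}(F_0)|\le K\|F-F_0\|_\infty$ whenever $\|F-F_0\|_\infty\le\epsilon_0$;
- $\sigma_{\rm R}(F)\le K$ whenever $F$ gives mass at least $1-\epsilon_0$ to $[-1,1]$.

By the biweight M-scale we mean $\inf\{s>0:\int\chi((x-\operatorname{med}F)/s)\,dF(x)\le1/2\}$, where $\chi$ is Tukey's biweight function with supremum one.

**Proposition 3.1.** *Let $X\sim\mathcal E(\mu,\Gamma)$ and $\mathbb P(X\in\mathcal H_S)=1$.*

*(a) If $\operatorname{rank}\Gamma\ge2$, the spatial median satisfies $\|\widehat\mu-\mu\|=O_{\mathbb P}(n^{-1/2})$. Almost surely, $\|\widehat\mu-\mu\|^2=O(\log n/n)$ and $\Psi(\widehat\mu-\mu)=O(1)$. Thus **A2** holds as soon as $\tau_n\to0$ a.s.*

*(b) If $\operatorname{rank}\Gamma\ge3$, the MAD and the biweight M-scale are regular.*

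*(c) For a regular scale, $\Delta_n=O(n^{-1/5})$ a.s. if the rank is infinite. If $\mathcal H=\mathbb R^p$ and $\Gamma$ is invertible, then $\Delta_n=O_{\mathbb P}(n^{-1/2})$.*

*(d) Suppose that the rank is infinite, the scale is regular, and $\tau_n=O(n^{-\kappa_0})$ a.s. for some $\kappa_0>0$. Then **A4** holds for $\widehat\mu=\mu$. It also holds for the spatial median if $\mathbb E\|X-\mu\|^{-r}<\infty$ for all $r>0$.*

Gaussian and Student processes of infinite rank, including Cauchy processes, satisfy the last moment condition.

In $\mathbb R^p$ with the spatial median, **A5** holds for regular scales when $p\ge6$, because $\xi_n\le2\Delta_n/r_n^2$. For the standard deviation, $s_n^2-\sigma^2$ is a quadratic form, so $\xi_n\le\Delta_n/r_n$. In that case $p\ge4$ and finite fourth moments suffice.

## 4. Comparison with a published Monte Carlo study

Model 1 of Bali and Boente (2014) is the Ornstein–Uhlenbeck process on $[0,1]$ with kernel $e^{-b|s-t|}/2$, where $b=0.9\log2$. Here $\lambda_1\approx0.411$, and the Fredholm determinant is
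$$\prod_{j\ge1}\Big(1+\frac{\lambda_j}{t}\Big)=e^{-b}\Big\{\cosh x+\frac12\Big(\frac xb+\frac bx\Big)\sinh x\Big\},\qquad x=\Big(b^2+\frac bt\Big)^{1/2}.$$
Table 1 compares the leading term $t_n/\lambda_1$ with the mean squared errors of the first direction in their Tables 1 and 2, for uncontaminated data on 250 grid points. No new simulations were run.

**Table 1.** Leading term and published mean squared errors.

| $n$ | $t_n/\lambda_1$ | Raw CR, SD | Raw CR, M-scale | Sample eigenfunction |
|---|---|---|---|---|
| 500 | 0.0057 | 0.0079 | 0.0088 | 0.0004 |
| 1000 | 0.0048 | 0.0064 | 0.0071 | 0.0002 |
| 5000 | 0.0034 | 0.0043 | 0.0044 | 0.00005 |

The leading term accounts for most of the observed error and for its slow decrease. To bring $t_n/\lambda_1$ down to $0.00005$, one would need more than $10^{36}$ observations.

## 5. Concluding remarks

Under the assumptions of Theorems 3.2 and 3.3, the error of the CR algorithm comes, to first order, from the finite search. Croux et al. (2007) reported a loss of precision of the algorithm in high dimension, and proposed the GRID algorithm as a remedy. Similar limitations of random search are known for depth functions (Nagy et al., 2020; Briend et al., 2023).

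Some questions remain open. The necessity of **A3** is proved only for the first direction and $z_n=0$. If the eigenvalues decay so fast that $t_{n,k}=o(t_n)$, then (4) gives only an upper bound for the $k$th error, although the total error is still exact. Finally, we do not treat rates for $p\le3$, and we have not verified **A5** for robust scales when $p=4,5$.

## Appendix. Proofs

The proof of Theorem 3.1 uses weak compactness as in Bali et al. (2011), and comparison with a good observation as in Bali and Boente (2014). Here that observation is kept fixed while $n\to\infty$, which is why no rate is needed.

The use of Laplace transforms of Gaussian quadratic forms is classical in small ball theory (see Li and Shao, 2001). Dereich et al. (2003) relate small balls to the best of $n$ independent draws. Small balls for the angular Gaussian law (1) are studied, for another purpose, by Lambley et al. (2026).

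The letters $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Theorem 3.1.** Work on the event of probability one where the convergences in **A1** and **A2** hold, all $W_i$ lie in $\mathcal H_S\cap\operatorname{supp}W_1$, and $\{W_i\}$ is dense in $\operatorname{supp}W_1$. We will use
$$|\langle\alpha,\beta\rangle_\nu-\langle\alpha,\beta\rangle|\le\{\nu\Psi(\alpha)\}^{1/2}\{\nu\Psi(\beta)\}^{1/2}. \tag{A.1}$$
Suppose that, along a subsequence, $(\widehat\phi_1,\dots,\widehat\phi_{k-1})$ converges to a principal system $(\phi_1,\dots,\phi_{k-1})$, with $\tau\Psi(\widehat\phi_j)\to0$ for $j<k$. We extend these properties to step $k$ along a further subsequence. Let $\ell>0$ be the common value in (2).

Fix $i$ with $W_i\ne\pi_{k-1}W_i$. The $\widehat\phi_j$ are $\nu$-orthogonal, so the $i$th residual is
$$y_n=W_i-z_n-\sum_{j<k}\frac{\langle W_i-z_n,\widehat\phi_j\rangle_\nu}{1+\nu\Psi(\widehat\phi_j)}\,\widehat\phi_j .$$
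By **A2** and (A.1), the coefficients converge to $\langle W_i,\phi_j\rangle$. Hence $y_n\to y=W_i-\pi_{k-1}W_i\neq0$ and $\tau\Psi(y_n)\to0$. Thus $\mathcal A_{n,k}$ is eventually nonempty, and $J_n(y_n/\|y_n\|)\to\sigma^2(y)/\|y\|^2$. Taking the supremum over $i$, and using density and **A3**, we obtain
$$\liminf J_n(\widehat\phi_k)\ge\ell. \tag{A.2}$$

By **A1**, $s_n^2(\widehat\phi_k)$ is bounded, so (A.2) shows that $\nu\Psi(\widehat\phi_k)$ is bounded. Then (A.1) and $\nu$-orthogonality give $\langle\widehat\phi_k,\widehat\phi_j\rangle\to0$ for $j<k$. Pass to a subsequence on which $\widehat\phi_k$ has a weak limit $\phi_k$. Then $\|\phi_k\|\le1$, $\pi_{k-1}\phi_k=0$, and
$$\ell\le\liminf J_n(\widehat\phi_k)\le\limsup J_n(\widehat\phi_k)\le\lim s_n^2(\widehat\phi_k)=\sigma^2(\phi_k)\le\ell\|\phi_k\|^2 .$$
Therefore $\|\phi_k\|=1$, the convergence holds in norm, and $(\phi_1,\dots,\phi_k)$ is a principal system. Moreover,
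$$\{\rho+\nu J_n(\widehat\phi_k)\}\Psi(\widehat\phi_k)=s_n^2(\widehat\phi_k)-J_n(\widehat\phi_k)\to0,$$
so $\tau\Psi(\widehat\phi_k)\to0$. Induction on $k$, starting from an arbitrary subsequence, proves (a)–(c).

For the converse, if **A3** fails, then $\sigma^2(\widehat\phi_1)$ never exceeds the left side of (2), which is smaller than the right side. No limit point can then maximize $\sigma$. □

**Proof of Corollary 3.1.** Compactness of $\Gamma$ gives the weak continuity in **A1**. The principal systems are the orthonormal families with $\Gamma\phi_j=\lambda_j\phi_j$. It only remains to check **A3** for the CR algorithm.

A system of length $k-1<q$ can be extended by some $\phi_k$ in the range of $\Gamma$. The support of $Y$ is the closure of that range. By (1), $\phi_k$ is therefore a limit of vectors $w/\|w\|$ with $w\in\operatorname{supp}(X-\mu)$. This gives (2). □

The next lemma describes the effect of projecting out inexact directions. In it, $\sigma^2(\alpha)=\langle\alpha,\Gamma\alpha\rangle$, and in finite dimension lists of eigenvalues are completed with zeros.

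**Lemma A.1.** *Let $\lambda_k>\lambda_{k+1}$, and let $Q$ be the projection onto the orthogonal complement of orthonormal vectors $u_1,\dots,u_{k-1}$. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $Q\Gamma Q$, and $\psi$ a leading unit eigenvector.*

*(a) We have $\lambda_{j+k-1}\le\ell_j\le\lambda_j$. If $u$ is a unit vector in the range of $Q$ and $v=u-\langle u,\psi\rangle\psi$, then*
$$R(u):=\ell_1-\sigma^2(u)=\ell_1\|v\|^2-\sigma^2(v),\qquad\sigma^2(v)\le\ell_2\|v\|^2. \tag{A.3}$$

*(b) Put $e_j=u_j-\phi_j$, $d^2=\sum_{j<k}\|e_j\|^2$ and $b^2=\sum_{j<k}\langle e_j,\phi_k\rangle^2$. There are $d_0,C>0$, depending only on $\Gamma$ and $k$, such that for $d\le d_0$ and a suitable sign of $\psi$,*
$$\ell_2\le\frac{\lambda_k+\lambda_{k+1}}2,\qquad\ell_1\le\lambda_k+Cb^2,\qquad\|\psi-\phi_k\|\le b+Cd^2 .$$
*Furthermore, for $g\in\operatorname{span}(\phi_1,\dots,\phi_{k-1})$ and $h\in\mathcal H$,*
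$$\|Q(\phi_k+g+h)-\psi\|\le\|h\|+d\|g\|+Cd^2. \tag{A.4}$$

**Proof.** Part (a) follows from the min–max principle and the spectral decomposition of $Q\Gamma Q$.

For (b), we have $\|Q-(I-\pi_{k-1})\|\le Cd$. Hence $\ell_2\le\lambda_{k+1}+Cd$, which gives the first bound.

Let $x=Q\phi_k$ and $w=\phi_k-x=\sum_{j<k}\langle e_j,\phi_k\rangle u_j$, so that $\|w\|=b\le d$. Since $Q\Gamma u_j=Q(\Gamma-\lambda_jI)e_j$,
$$\|(Q\Gamma Q-\lambda_kI)x\|=\|Q\Gamma w\|\le\lambda_1bd .$$
By the bound on $\ell_2$, the component of $x$ orthogonal to $\psi$ has norm at most $Cbd$. As $\|x\|^2=1-b^2$, we get $\langle x,\psi\rangle^2\ge1-Cb^2$. With the appropriate sign, $\|x-\psi\|\le Cd^2$, which bounds $\|\psi-\phi_k\|$. The bound on $\ell_1$ follows from
$$\ell_1\langle x,\psi\rangle^2\le\sigma^2(x)=\lambda_k-2\lambda_kb^2+\sigma^2(w)\le\lambda_k+\lambda_1b^2 .$$
Finally, $Q\phi_j=-Qe_j$ for $j<k$, so $\|Qg\|\le d\|g\|$. This proves (A.4). □

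In the next two lemmas the assumptions of Theorem 3.2 are in force. A *tuple* $\mathbf i=(i_1,\dots,i_k)$ has distinct entries and length $k\le q$. Let $u(\mathbf i)$ be the last vector in the Gram–Schmidt orthonormalization of $U_{i_1},\dots,U_{i_k}$. Let $\widetilde u(\mathbf i)$ be the last vector in the $\nu$-orthogonalization of $X_{i_1}-\widehat\mu,\dots,X_{i_k}-\widehat\mu$, rescaled so that $\|\widetilde u(\mathbf i)\|=1$.

**Lemma A.2.** *Almost surely, for large $n$, these vectors are defined for all tuples with entries at most $n$. Uniformly over those tuples,*
$$\|\widetilde u(\mathbf i)-u(\mathbf i)\|+|J_n(\widetilde u(\mathbf i))-\sigma^2(u(\mathbf i))|=O(n^{-\kappa/4}).$$

**Proof.** Let $E$ be a subspace of dimension less than $q$. By Lemma A.1(a), $\operatorname{dist}^2(Y,E)$ stochastically dominates $\lambda_{m+q}\chi_m^2$ for every $m$. By (1) and the Cauchy–Schwarz inequality, each negative moment of $\operatorname{dist}(U_1,E)$ is bounded uniformly in $E$.

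The determinant of the Gram matrix $G_{\mathbf i}$ of $U_{i_1},\dots,U_{i_k}$ is the product of the squared norms of the successive residuals. Conditioning successively shows that it has all negative moments. Put $\epsilon=\kappa/12$. There are at most $qn^q$ tuples, so Markov's inequality and the Borel–Cantelli lemma give $\min_{\mathbf i}\det G_{\mathbf i}\ge n^{-\epsilon}$ eventually. Since $\|G_{\mathbf i}\|\le q$, it follows that $\|G_{\mathbf i}^{-1}\|=O(n^\epsilon)$ uniformly.

Put $\widetilde U_i=(X_i-\widehat\mu)/\|X_i-\mu\|$. By **A4**, both $\|\widetilde U_i-U_i\|$ and $\{\tau\Psi(\widetilde U_i)\}^{1/2}$ are $O(n^{-\kappa/2})$ uniformly. Thus the $\nu$-Gram matrix of the $\widetilde U_{i_j}$ equals $G_{\mathbf i}+O(n^{-\kappa/2})$. Write the two last residuals as
$$y=U_{i_k}-\sum_{j<k}c_jU_{i_j},\qquad\widetilde y=\widetilde U_{i_k}-\sum_{j<k}\widetilde c_j\widetilde U_{i_j}.$$
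The normal equations give $c_j=O(n^\epsilon)$ and $\widetilde c_j-c_j=O(n^{2\epsilon-\kappa/2})$. Hence
$$\|\widetilde y-y\|+\{\tau\Psi(\widetilde y)\}^{1/2}=O(n^{2\epsilon-\kappa/2}),\qquad\text{while}\quad\|y\|^2\ge\det G_{\mathbf i}\ge n^{-\epsilon}.$$
After normalization, $\|\widetilde u(\mathbf i)-u(\mathbf i)\|+\{\tau\Psi(\widetilde u(\mathbf i))\}^{1/2}=O(n^{-\kappa/4})$. The bound on $\Delta_n$ completes the proof. □

We now record some properties of $t_{n,k}$. Define
$$L_k(t)=\frac12\sum_{j>k}\log\Big(1+\frac{\lambda_j}t\Big),\qquad N(t)=\frac12\sum_{j\ge1}\frac{\lambda_j}{\lambda_j+t},\qquad N_{n,k}=N(t_{n,k}).$$
Then $L_k(t_{n,k})=\log n$ and $N_{n,q}\ge\dots\ge N_{n,1}\to\infty$. Also,
$$N(t)-k/2\le-tL_k'(t)\le N(t),\qquad N(t)/e\le N(s)\le eN(t)\quad\text{for }t/e\le s\le et.$$
Integrating, we obtain for large $n$ and all $0<\delta\le1$,
$$\delta N_{n,k}/3\le|L_k(e^{\pm\delta}t_{n,k})-\log n|\le3\delta N_{n,k}. \tag{A.5}$$
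In particular, $t_{2n,k}/t_{n,k}\to1$.

Fix $\theta>1$ and $\gamma<1$ with $\theta(\lambda_k+\lambda_{k+1})/2\le\gamma\lambda_k$ for all $k\le q$. Given a tuple $\mathbf i$ of length $k$, use the notation of Lemma A.1 with $u_j=u(i_1,\dots,i_j)$ and $u=u(\mathbf i)$. Set
$$H(\mathbf i)=\ell_1\|v\|^2-\theta\sigma^2(v)\quad\text{if }\ell_2\le(\lambda_k+\lambda_{k+1})/2,$$
and $H(\mathbf i)=\infty$ otherwise. In the first case $\theta\ell_2\le\gamma\ell_1$, so $H\ge0$ always.

**Lemma A.3.** *Let $k\le q$, $0<\epsilon\le1$ and $\delta=\epsilon/(18q)$. There are $c,C>0$ such that, for large $n$, each of the following statements fails with probability at most $Ce^{-cN_{n,1}}$.*

*(a) For some $i\le n$, a multiple of $U_i$ has the form $\phi_k+g+h$, with $g\in\operatorname{span}(\phi_1,\dots,\phi_{k-1})$, $\|g\|\le\epsilon$ and $\lambda_k\|h\|^2\le e^\epsilon t_{n,k}$.*

*(b) No tuple with entries at most $n$ satisfies both $H(i_1,\dots,i_j)\le e^\delta t_{n,j}$ for all $j<k$, and $H(i_1,\dots,i_k)\le e^{-\epsilon}t_{n,k}$.*

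**Proof.** For summable $a_j\ge0$, we have
$$\mathbb E\exp\Big(-\frac1{2t}\sum_ja_jZ_j^2\Big)=\prod_j(1+a_j/t)^{-1/2}. \tag{A.6}$$

(a) Divide $Y$ in (1) by $\lambda_k^{1/2}Z_k$, and let $T=\sum_{j>k}\lambda_jZ_j^2$. The required form is obtained on the intersection of the independent events
$$\Big\{\sum_{j<k}\lambda_jZ_j^2\le\epsilon^2\lambda_k\Big\}\quad\text{and}\quad\Big\{Z_k^2\ge1+\frac{T}{e^\epsilon t_{n,k}}\Big\}.$$
The first has a fixed positive probability. For all $x\ge0$, we have $\mathbb P(Z_k^2\ge1+x)\ge c\exp(-e^{\epsilon/2}x/2)$. By (A.6) and (A.5), the intersection has probability at least
$$c\exp\{-L_k(e^{\epsilon/2}t_{n,k})\}\ge(c/n)\exp(\epsilon N_{n,k}/6).$$
So all $n$ observations fail with probability at most $\exp(-ce^{\epsilon N_{n,k}/6})$, which suffices.

(b) Fix a tuple of length $j\le k$ and condition on its first $j-1$ observations. We may suppose that $\ell_2\le(\lambda_j+\lambda_{j+1})/2$, since otherwise $H=\infty$. The vector $u(i_1,\dots,i_j)$ is distributed as $QY/\|QY\|$. Expand $QY$ in the eigenvectors of $Q\Gamma Q$, with new independent standard normal scores $Z_l$. The event $H\le t$ becomes
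$$\sum_{l\ge2}a_lZ_l^2\le tZ_1^2,\qquad a_l=\ell_l\Big(1-\frac{\theta\ell_l+t}{\ell_1}\Big).$$
For $0<t\le(1-\gamma)\lambda_q$, the $a_l$ are nonnegative, and
$$1+\frac{a_l}t\ge\Big(1-\frac{\theta\ell_l}{\ell_1}\Big)\Big(1+\frac{\ell_l}t\Big),\qquad\prod_{l\ge2}\Big(1-\frac{\theta\ell_l}{\ell_1}\Big)\ge\exp\Big\{-\frac{\theta\operatorname{tr}\Gamma}{(1-\gamma)\lambda_q}\Big\}.$$
Now use $\mathbb P(Z_1^2\ge x)\le e^{-x/2}$, (A.6) and $\ell_l\ge\lambda_{l+j-1}$. This gives
$$\mathbb P\{H(i_1,\dots,i_j)\le t\mid U_{i_1},\dots,U_{i_{j-1}}\}\le Ce^{-L_j(t)},$$
with a nonrandom $C$. Multiply these bounds over $j\le k$ and sum over the at most $n^k$ tuples. By (A.5), the probability that (b) fails is at most
$$C^k\exp\Big(3\delta\sum_{j<k}N_{n,j}-\frac\epsilon3N_{n,k}\Big)\le C^k\exp\Big(-\frac\epsilon6N_{n,k}\Big).\qquad\square$$

**Proof of Theorem 3.2.** (a) Let $\mathcal M$ be an infinite set of positive integers such that
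$$\sum_{m\in\mathcal M}\exp(-cN_{2^m,1})<\infty\quad\text{for every }c>0. \tag{A.7}$$
We prove (4) with almost sure remainders as $n\to\infty$ through the blocks $2^m\le n<2^{m+1}$, $m\in\mathcal M$. Since $N_{n,1}\to\infty$, every increasing sequence of sample sizes has a subsequence contained in such a family of blocks. Convergence in probability will follow.

By the Borel–Cantelli lemma, almost surely, for every rational $\epsilon\in(0,1]$ and all large $m\in\mathcal M$, statement (a) of Lemma A.3 holds at sample size $2^m$, and statement (b) holds at sample size $2^{m+1}$. Within a block, $t_{2^m,k}\sim t_{n,k}\sim t_{2^{m+1},k}$. The rest of the argument is deterministic.

By Lemma A.2, the algorithm selects distinct indices. Let $\mathbf i_k$ be the tuple of the first $k$ of them. Put $u_k=\pm u(\mathbf i_k)$ with $\langle u_k,\phi_k\rangle\ge0$, and $e_k=u_k-\phi_k$. Since $n^{-\kappa/4}=o(t_n)$, Lemma A.2 and **A4** give
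$$\widehat\phi_k=\pm u_k+o(t_n),\qquad\widehat\lambda_k=\sigma^2(u_k)+o(t_n),\qquad\sigma^2(u_k)\ge\max_{i\le n,\ i\notin\mathbf i_{k-1}}\sigma^2(u(\mathbf i_{k-1},i))-o(t_n). \tag{A.8}$$
It therefore suffices to prove, by induction on $k$, that
$$\lambda_k\|e_k\|^2,\quad\lambda_k-\sigma^2(u_k),\quad H(\mathbf i_k)\quad\text{all equal }t_{n,k}+o(t_n),\qquad\text{and}\qquad\sigma^2(e_k)=o(t_n). \tag{A.9}$$

Assume (A.9) for all $j<k$; there is nothing to assume when $k=1$. In Lemma A.1 we then have $d^2=O(t_n)$ and $b^2\le\sum_{j<k}\sigma^2(e_j)/\lambda_k=o(t_n)$. Consequently, $H(\mathbf i_k)$ is eventually finite, and
$$\ell_1=\lambda_k+o(t_n),\qquad\|\psi-\phi_k\|=o(t_n^{1/2}). \tag{A.10}$$

*Upper bound.* Take $i$ and $y=\phi_k+g+h$ from Lemma A.3(a). By (A.4),
$$\|Qy-\psi\|\le(e^\epsilon t_{n,k}/\lambda_k)^{1/2}+\epsilon d+o(t_n^{1/2}).$$
In particular $\|Qy\|\to1$, so $i\notin\mathbf i_{k-1}$ and $u(\mathbf i_{k-1},i)=\pm Qy/\|Qy\|$. By (A.8) and (A.3),
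$$R(u_k)\le\ell_1\frac{\|Qy-\psi\|^2}{\|Qy\|^2}+o(t_n)\le t_{n,k}+C\epsilon t_n+o(t_n),$$
where $C$ does not depend on $\epsilon$. Since $\epsilon$ is arbitrary,
$$H(\mathbf i_k)\le R(u_k)\le t_{n,k}+o(t_n).$$

*Lower bound.* Suppose that $H(\mathbf i_k)<t_{n,k}-2\epsilon t_n$ for infinitely many $n$ and some rational $\epsilon\in(0,1)$. Since $H\ge0$, for these $n$ we have $t_{n,j}\ge t_{n,k}>2\epsilon t_n$ for all $j<k$. The induction hypothesis then gives $H(\mathbf i_j)\le(1+o(1))t_{n,j}$ for $j<k$, while $H(\mathbf i_k)\le e^{-2\epsilon}t_{n,k}$. This contradicts Lemma A.3(b) at sample size $2^{m+1}$.

*Conclusion.* Both $H(\mathbf i_k)$ and $R(u_k)$ equal $t_{n,k}+o(t_n)$. Their difference is $(\theta-1)\sigma^2(v)$, where $v=u_k-\langle u_k,\psi\rangle\psi$. Hence $\sigma^2(v)=o(t_n)$, and (A.3) gives $\ell_1\|v\|^2=t_{n,k}+o(t_n)$. By (A.10) and the choice of sign, $\langle u_k,\psi\rangle=1-O(t_n)$ and $e_k=v+o(t_n^{1/2})$. Together with (A.10), this proves (A.9).

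(b) We have $4N(t)\ge\#\{j:\lambda_j\ge t\}$. The assumption therefore implies $\log\log(1/t)=o(N(t))$ as $t\to0$. Moreover, for large $n$,
$$\log n=L_1(t_n)\le L_1(1)+N_{n,1}\log(1/t_n).$$
Thus $\log\log n=o(N_{n,1})$, and (A.7) holds with $\mathcal M=\mathbb N$.

(c) In the same way, $\log(1/t)=o(N(t))$. Hence
$$L_k(t_n)=\log n-O(\log(1/t_n))=\log n-o(N_{n,k}).$$
By (A.5), for every $\delta>0$ we eventually have $t_{n,k}\le t_n\le e^\delta t_{n,k}$. The almost sure limits follow from (b). □

**Proof of Corollary 3.2.** Comparison with an integral gives, as $t\to0$,
$$2L_1(t)\sim(c/t)^{1/a}\int_0^\infty\log(1+x^{-a})\,dx=(c/t)^{1/a}\frac{\pi}{\sin(\pi/a)}.$$
Solve $L_1(t_n)=\log n$ and apply Theorem 3.2(c). □

**Proof of Theorem 3.3.** Take $\mu=0$ and use coordinates in the basis $(\phi_j)$. We argue by induction on $k$, applying Lemma A.1 with $u_j=\widehat\phi_j$ and $d=O_{\mathbb P}(r_n)$. For $k=1$ we have $d=0$.

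Choose the sign of each candidate $\alpha$ so that $\langle\alpha,\psi\rangle\ge0$. When $d\le d_0$, (A.3) gives $c\|\alpha-\psi\|^2\le R(\alpha)\le\lambda_1\|\alpha-\psi\|^2$. Since $s_n^2(\widehat\phi_k)\ge s_n^2(\alpha)$,
$$R(\widehat\phi_k)\le R(\alpha)+C\xi_n\{r_n^2+R(\widehat\phi_k)+R(\alpha)\}.$$
Therefore
$$R(\widehat\phi_k)\le(1+o_{\mathbb P}(1))\min_{\alpha\in\mathcal A_{n,k}}R(\alpha)+o_{\mathbb P}(r_n^2). \tag{A.11}$$

*The first direction.* Write $x'=(x_2,\dots,x_p)$, and define the slopes
$$S_i=X_i'/X_{i1},\qquad\widetilde S_i=(X_i'-\widehat\mu')/(X_{i1}-\widehat\mu_1).$$
By (1), $S_i$ has a multivariate Cauchy density, which is continuous and equals $f_0$ at zero. As $nr_n^{p-1}=1$, the point process $\{S_i/r_n\}_{i\le n}$ converges in distribution to a Poisson process of constant intensity $f_0$.

To pass to $\widetilde S_i$, fix $M>0$ and $0<\epsilon<1$, and consider the indices with $\min(\|S_i\|,\|\widetilde S_i\|)\le Mr_n$. On the event $\|\widehat\mu\|\le r_n$, those with $|X_{i1}|\le\epsilon$ have $X_i$ in the cylinder
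$$\{x:|x_1|\le\epsilon,\ \|x'\|\le(2M+1)r_n\}.$$
Since the density is bounded, this cylinder contains an observation with probability at most $C_M\epsilon$. For the remaining indices, the identities
$$\widetilde S_i-S_i=\frac{\widehat\mu_1\widetilde S_i-\widehat\mu'}{X_{i1}}=\frac{\widehat\mu_1S_i-\widehat\mu'}{X_{i1}-\widehat\mu_1}$$
show that $\widetilde S_i-S_i=o_{\mathbb P}(r_n)$ uniformly. Letting $\epsilon\to0$, we see that $\{\widetilde S_i/r_n\}_{i\le n}$ has the same Poisson limit.

A direction with slope $s$ has $R=A(s)/(1+\|s\|^2)$. By (A.11), the selected slope is $O_{\mathbb P}(r_n)$ and minimizes $A(\widetilde S_i/r_n)$ up to $o_{\mathbb P}(1)$. The sublevel sets of $A$ are compact, and on the Poisson process its smallest value is a.s. strictly below the second smallest. So the selected slope divided by $r_n$ converges in distribution to the minimizing Poisson point $\zeta$. The void probabilities of the process give the stated density. This proves the limit for $\widehat\phi_1$.

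*The later directions.* Let $k\ge2$ and $0<\epsilon<1$. The radius $\|\Gamma^{-1/2}X\|$ is independent of the direction of $X$. By (1), there is thus a constant $a>0$ such that, with probability at least $c_\epsilon r_n^{p-k}$,
$$|X_{ik}|\ge a,\qquad X_i/X_{ik}=\phi_k+g+h,\qquad\|g\|\le\epsilon,\qquad\|h\|\le\epsilon r_n,$$
where $g\in\operatorname{span}(\phi_1,\dots,\phi_{k-1})$. Since $nr_n^{p-k}\to\infty$, such an $i\le n$ exists with probability tending to one. For $y=(X_i-\widehat\mu)/X_{ik}$, (A.4) gives
$$\|Qy-\psi\|\le\epsilon r_n+\epsilon d+o_{\mathbb P}(r_n).$$
As $\epsilon$ is arbitrary, (A.11) yields $\widehat\phi_k=\psi+o_{\mathbb P}(r_n)$. Using (A.4) with $g=h=0$, we obtain
$$\widehat\phi_k=\phi_k-\sum_{j<k}\langle\widehat\phi_j,\phi_k\rangle\widehat\phi_j+o_{\mathbb P}(r_n)=\phi_k-\langle\widehat\phi_1,\phi_k\rangle\phi_1+o_{\mathbb P}(r_n).$$
The last equality holds because the same expansion at the steps $2\le j<k$ gives $\langle\widehat\phi_j,\phi_k\rangle=o_{\mathbb P}(r_n)$. This completes the induction and proves the joint limit. □

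**Proof of Proposition 3.1.** By symmetry, $X$ and $2\mu-X$ both lie in $\mathcal H_S$ a.s. Hence $\mu\in\mathcal H_S$, and we may take $\mu=0$. We use the inequality of McDiarmid (1989): a function of $n$ independent variables that changes by at most $a/n$ with each variable exceeds its mean by $x$ with probability at most $\exp(-2nx^2/a^2)$.

(a) The rate of $\widehat\mu$ follows from a standard convexity argument. The mean $\overline U_n$ of the $U_i$ satisfies $\mathbb E\|\overline U_n\|^2=1/n$. By McDiarmid's inequality, $\|\overline U_n\|^2=O(\log n/n)$ a.s. For $\|y\|\le1$,
$$\|X_i-y\|-\|X_i\|+\langle U_i,y\rangle\ge\frac{\|y\|^2-\langle U_i,y\rangle^2}{2(1+\|X_i\|)} .$$
The averages of the operators $(I-U_i\otimes U_i)/(1+\|X_i\|)$ converge a.s. in operator norm. Their limit has the form $(\operatorname{tr}B)I-B$, with $B$ positive and of rank at least two, so it is bounded below by a positive multiple of $I$. Eventually, therefore,
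$$\frac1n\sum_{i\le n}(\|X_i-y\|-\|X_i\|)\ge\|y\|\,(c\|y\|-\|\overline U_n\|),\qquad\|y\|\le1 .$$
The left side is convex and vanishes at zero, so $\|\widehat\mu\|\le\|\overline U_n\|/c$ eventually.

Next, $T_i=\|DU_i\|$ has all moments. In finite rank it is bounded. In infinite rank it equals $\|DY_i\|/\|Y_i\|$. Here $\|Y\|^{-1}$ has all moments, and so does every a.s. finite measurable seminorm of a Gaussian element, by Fernique's theorem (see Bogachev, 1998). Thus $\max_{i\le n}T_i=O(n^\epsilon)$ a.s. for all $\epsilon>0$.

If $\widehat\mu$ is an observation, then $\|D\widehat\mu\|\le\|\widehat\mu\|\max_iT_i$. Otherwise, $\widehat\mu$ is the average of the $X_i$ with weights proportional to $\|X_i-\widehat\mu\|^{-1}$. Since $\|DX_i\|\le T_i(\|X_i-\widehat\mu\|+\|\widehat\mu\|)$, in both cases we eventually have
$$\|D\widehat\mu\|\le\frac{\sum_{i\le n}T_i}{\sum_{i\le n}(1+\|X_i\|)^{-1}}+\|\widehat\mu\|\max_{i\le n}T_i=O(1).$$

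(b) By Section 2.3, $F_0$ has a symmetric density that is nonincreasing on $(0,\infty)$. This density is bounded away from zero on a neighborhood of the interquartile interval. If $\epsilon=\|F-F_0\|_\infty$ is small, it follows that $\operatorname{med}F=O(\epsilon)$ and that the MAD changes by $O(\epsilon)$.

Since $\chi$ is Lipschitz and has bounded variation,
$$\int\chi\Big(\frac{x-\operatorname{med}F}s\Big)dF(x)=\int\chi\Big(\frac xs\Big)dF_0(x)+O(\epsilon),$$
locally uniformly in $s>0$. Both integrals are nonincreasing in $s$, and the second has a strictly negative derivative. So the M-scale also changes by $O(\epsilon)$.

If $F$ gives mass at least $3/4$ to $[-1,1]$, the MAD is at most $2$, and the first integral is at most $1/4+\chi(2/s)$. This gives the second regularity condition.

(c) In $\mathbb R^p$, half-spaces form a Vapnik–Chervonenkis class. Hence $\sup_\alpha\|P_n[\alpha]-P[\alpha]\|_\infty=O_{\mathbb P}(n^{-1/2})$, and regularity gives the claim.

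In infinite rank, write $X_i=V_iY_i$, and put $a=n^{-1/10}$ and $h=n^{-1/5}$. Choose $(1/h)$-Lipschitz functions $f_\pm$ with
$$\mathbb I_{(-\infty,-h]}\le f_-\le\mathbb I_{(-\infty,0]}\le f_+\le\mathbb I_{(-\infty,h]} .$$
For each real $x$, symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{\|\beta\|\le1/a}\Big|\frac1n\sum_{i\le n}f_\pm\Big(\langle\beta,Y_i\rangle-\frac x{V_i}\Big)-\mathbb Ef_\pm\Big(\langle\beta,Y\rangle-\frac xV\Big)\Big|\le\frac{1+4(\operatorname{tr}\Gamma)^{1/2}/(ah)}{\sqrt n}.$$
Fix $M$ with $2\,\mathbb P(|Z_1|+1\ge M/V)<\epsilon_0$. By McDiarmid's inequality and a union bound, the supremum is a.s. $O(n^{-1/5})$, simultaneously for $x=\pm M$ and $x=F_0^{-1}(j/n)$, $0<j<n$.

Let $\|\alpha\|=1$. If $\sigma(\alpha)\ge a$, take $\beta=\alpha/\sigma(\alpha)$. Then $\langle\beta,Y\rangle$ is standard normal, so the expectations of $f_\pm$ equal $F_0(x)+O(h)$. By monotonicity, $\|P_n[\beta]-F_0\|_\infty=O(n^{-1/5})$. Regularity gives $s_n(\alpha)/\sigma(\alpha)=1+O(n^{-1/5})$ uniformly.

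If $\sigma(\alpha)<a$, take $\beta=\alpha/a$. The mass of $P_n[\beta]$ outside $[-M,M]$ is at most $2\,\mathbb P(|Z_1|+1\ge M/V)+o(1)$, uniformly. Thus eventually $s_n(\alpha)\le KMa$, and $|s_n^2(\alpha)-\sigma^2(\alpha)|=O(a^2)=O(n^{-1/5})$.

(d) We have $\Psi(X_i-\widehat\mu)\le2T_i^2\|X_i\|^2+2\Psi(\widehat\mu)$. For known location, **A4** follows from (c) and the bound on $\max_iT_i$. For the spatial median, the moment condition gives $\max_{i\le n}\|X_i\|^{-2}=O(n^\epsilon)$ a.s. for every $\epsilon>0$, and we use (a) as well. □
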